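# On Typicality Minimization over Hereditary, Tie-Closed Classes of Orders: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-monotonic description logic $\mathcal{ALC}{+}\mathbf T_{\min}$ and its extension with several typicality operators interpret typicality by arbitrary well-founded partial orders. Much of the theory of non-monotonic reasoning uses smaller classes, such as ranked orders or interval orders. We determine the complexity of concept satisfiability for every class of orders that is closed under suborders and under adding ties, and whose finite members can be recognized in NP. For a fixed number of operators, and every description logic between $\mathcal{EL}^\bot$ and $\mathcal{ALCIO}$ or $\mathcal{ALCQO}$, there are three cases. If the class contains only antichains, reasoning is classical. Otherwise the problem is $\mathsf{P^{NExp}}$-complete when the class satisfies one of a sequence of weakenings of Disjunctive Rationality, and $\mathsf{NExp^{NP}}$-complete when it satisfies none. The $\mathsf{P^{NExp}}$ lower bound needs only $\mathcal{EL}^\bot$, an empty ABox and a single typicality inclusion. Without closure under ties, the problem can be undecidable for $\mathcal{ALCO}$.

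## 1 Introduction.

Description logics (DLs) (Baader et al. 2003) describe a domain by inclusions between concepts, and these inclusions admit no exceptions. One way to allow exceptions follows Kraus, Lehmann and Magidor (1990): individuals are ordered by how typical they are, and a defeasible statement concerns only the minimal instances of a concept. The logic $\mathcal{ALC}{+}\mathbf T_{\min}$ of Giordano et al. (2013) writes such a statement as $\mathbf T(\mathsf{Bird})\sqsubseteq\mathsf{Fly}$, and reasons over the models in which atypicality is minimized. Fernández Gil (2014) extended it to $\mathcal{ALC}{+}\mathbf T^+_{\min}$. That logic has several operators, each with its own order, so a class can be exceptional in one respect and normal in another.

Concept satisfiability in these logics is in $\mathsf{NExp^{NP}}$. It is hard for this class in the presence of nominals (Giordano et al. 2013) or of two operators (Fernández Gil 2014). Over the lightweight DL $\mathcal{EL}^\bot$, entailment was shown to be ExpTime-hard (Giordano et al. 2011). Fernández Gil left open the exact complexity of $\mathcal{ALC}{+}\mathbf T_{\min}$, and asked whether typicality might single out an easier fragment of circumscription.

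All these results allow arbitrary well-founded orders. Yet the shape of the order is the main parameter of preferential reasoning. Rational Monotonicity corresponds to ranked orders (Lehmann and Magidor 1992), and Disjunctive Rationality to interval orders (Freund 1993; Booth and Varzinczak 2021). We therefore ask the question for many semantics at once: which assumptions about the order make minimization easier, and by how much?

We answer it for every class of orders that is closed under suborders and ties and is recognizable in NP. The dividing line is a sequence of postulates $\mathrm{DR}_m$, $m\ge2$. The postulate $\mathrm{DR}_m$ says that a conclusion drawn from a disjunction of $m$ cases can already be drawn from some $m-1$ of them, so $\mathrm{DR}_2$ is Disjunctive Rationality. For a fixed number of operators, and any DL between $\mathcal{EL}^\bot$ and $\mathcal{ALCIO}$ or $\mathcal{ALCQO}$, Theorem 17 gives the following classification.

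| Class of orders | Examples | Concept satisfiability |
|---|---|---|
| only antichains | | as in the classical DL |
| not only antichains, satisfies some $\mathrm{DR}_m$ | ranked orders, semiorders, interval orders | $\mathsf{P^{NExp}}$-complete |
| satisfies no $\mathrm{DR}_m$ | all orders, series-parallel orders, orders without 3-element chains | $\mathsf{NExp^{NP}}$-complete |

Thus the upper bound for $\mathcal{ALC}{+}\mathbf T_{\min}$ itself is tight, while rationality postulates do improve it. They cannot improve it beyond $\mathsf{P^{NExp}}$: a single inclusion $\mathbf T(A)\sqsubseteq B$ added to $\mathcal{EL}^\bot$ already gives that lower bound. The improvement is lost when the number of operators is part of the input.

The closest earlier work concerns circumscription. Bonatti, Lutz and Wolter (2009) showed that concept-circumscribed $\mathcal{ALC}$ is $\mathsf{NExp^{NP}}$-complete, and $\mathsf{NP^{NExp}}$-complete when the number of minimized and fixed names is bounded by a constant. Our upper bounds adapt their small-model and counting arguments. Here, however, the number of minimized concepts is unbounded, and the saving comes from the order. Lutz, Manière and Nolte (2023) transferred the $\mathsf{NExp^{NP}}$ lower bound to circumscribed $\mathcal{EL}$, and proved $\Pi^p_2$-hardness in data complexity for one minimized name. As a by-product, we determine the combined complexity for one minimized name in $\mathcal{EL}^\bot$. Ranked orders also underlie rational closure (Giordano et al. 2015) and the $\mathbf T$-minimal models of Giordano and Theseider Dupré (2016). Those semantics compare models in different ways, and our results do not concern them.

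## 2 The logic $\mathcal{ALC}{+}\mathbf T^+_{\min}$.

The DL $\mathcal{EL}^\bot$ has the constructors $\top,\bot,\sqcap$ and $\exists r.C$, and $\mathcal{ALC}$ adds negation. The letters $\mathcal I,\mathcal O,\mathcal Q$ stand for inverse roles, nominals and qualified number restrictions, with numbers in binary. A *base logic* is a DL that contains $\mathcal{EL}^\bot$ and is contained in $\mathcal{ALCIO}$ or in $\mathcal{ALCQO}$.

We add operators $\mathbf T_1,\dots,\mathbf T_k$, and allow $\mathbf T_i(A)$ as an atomic concept for each concept name $A$. A knowledge base $\mathcal K$ consists of a TBox of inclusions and an ABox of assertions $C(a)$ and $r(a,b)$. It comes with finite sets $L_1,\dots,L_k$ of concept names, whose atypicality is minimized. Our upper bounds allow $\mathbf T_i(A)$ in any position. The lower bounds of Section 4 use it only in inclusions $\mathbf T_i(A)\sqsubseteq B$, with $L_i$ the set of names occurring under $\mathbf T_i$. They therefore apply to the restricted syntax of the original papers.

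**Definition 1 (Interpretations).** An interpretation $\mathcal I$ is a classical interpretation together with well-founded strict partial orders $<_1,\dots,<_k$ on $\Delta^{\mathcal I}$. We put $\mathbf T_i(A)^{\mathcal I}=\mathsf{Min}_{<_i}(A^{\mathcal I})$.

Well-foundedness is equivalent to the Smoothness Condition for all subsets of the domain. As in Fernández Gil (2014), domains may be finite or infinite, and there is no unique name assumption. Individual names that do not occur in the input play no role, and we ignore them.

Let ${\downarrow_i}x$ be the set of concept names that have an instance $y<_i x$. In the usual modal notation, $A\in{\downarrow_i}x$ says that $x$ satisfies $\neg\Box_i\neg A$. We have
$$x\in\mathbf T_i(A)^{\mathcal I}\iff x\in A^{\mathcal I}\text{ and }A\notin{\downarrow_i}x. \tag{1}$$

**Definition 2 (Minimal models).** The *profile* of $x$ is
$$\mathrm{pr}_{\mathcal I}(x)=\{(i,A)\mid A\in L_i\cap{\downarrow_i}x\}.$$
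We write $\mathcal J\prec\mathcal I$ if both have the same domain and interpret individual names alike, $\mathrm{pr}_{\mathcal J}(x)\subseteq\mathrm{pr}_{\mathcal I}(x)$ for all $x$, and some of these inclusions is strict. A model $\mathcal I$ of $\mathcal K$ is *minimal* if no model $\mathcal J$ of $\mathcal K$ satisfies $\mathcal J\prec\mathcal I$.

A concept is *satisfiable* if it is non-empty in some minimal model. *Subsumption* and *instance checking* ask whether an inclusion or an assertion holds in all minimal models. When there is one operator we omit the index.

## 3 Restricting the preference relations.

Let $(P,<)$ be a strict partial order and $f\colon X\to P$ a map. The *pullback* of $<$ along $f$ is the order on $X$ that puts $x$ below $y$ iff $f(x)<f(y)$. Injective maps give the induced suborders of $P$. Surjective maps replace elements by sets of tied copies.

**Definition 3 (Order classes).** An *order class* is a non-empty class $\mathcal C$ of finite non-empty strict partial orders that is closed under pullbacks to finite non-empty sets. A *$\mathcal C$-order* is a well-founded strict partial order whose finite non-empty suborders all belong to $\mathcal C$. Reasoning *over* $\mathcal C_1,\dots,\mathcal C_k$ means that only interpretations in which each $<_i$ is a $\mathcal C_i$-order are considered, both for $\mathcal I$ and for $\mathcal J$ in Definition 2.

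Suborders are always induced. Every pullback of a $\mathcal C$-order is a $\mathcal C$-order, and in particular so is every antichain. All examples in the table above are order classes with a polynomial-time membership test. The choice of class affects the conclusions.

**Example 4.** Let $L=\{\mathsf{Bird},\mathsf{Pet}\}$, and take the TBox
$$\mathsf{Penguin}\sqsubseteq\mathsf{Bird}\sqcap\neg\mathsf{Fly},\qquad \mathbf T(\mathsf{Bird})\sqsubseteq\mathsf{Fly},\qquad \mathbf T(\mathsf{Pet})\sqsubseteq\mathsf{Friendly}.$$
The ABox says that $a$ is a pet penguin, $b$ is an unfriendly pet bird but not a penguin, $c$ is a bird but not a pet, and $d$ is a pet but not a bird. Every model has $\mathsf{Bird}\in\mathrm{pr}(a)$ and $\mathsf{Pet}\in\mathrm{pr}(b)$. The order with just $c<a$ and $d<b$ creates no other atypicality. Over all orders we therefore conclude $\mathsf{Friendly}(a)$ and $\mathsf{Fly}(b)$.

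This order is not ranked. Over ranked orders, a model that puts both $c$ and $d$ below both $a$ and $b$ is minimal, and neither conclusion follows.

Write $m\mathbf 2$ for the disjoint union of $m$ two-element chains. The example uses $2\mathbf 2$, whose absence characterizes interval orders (Fishburn 1970).

**Definition 5.** An order class is *trivial* if it contains only antichains, *wild* if it contains $m\mathbf 2$ for every $m$, and *tame* otherwise. For $m\ge2$, an order *satisfies* $\mathrm{DR}_m$ if, for all subsets $U_1,\dots,U_m,Z$ of its domain,
$$\mathsf{Min}\Big(\bigcup_{l}U_l\Big)\subseteq Z\quad\text{implies}\quad\mathsf{Min}\Big(\bigcup_{l\ne j}U_l\Big)\subseteq Z\ \text{ for some }j.$$

Note that $\mathrm{DR}_m$ is a condition on single interpretations, and not on the entailment relation.

**Lemma 6.** For $m\ge2$ and a strict partial order $<$, the following are equivalent.

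1. The order has a suborder isomorphic to $m\mathbf 2$.
2. It violates $\mathrm{DR}_m$.
3. There are elements $x_1,\dots,x_m,y_1,\dots,y_m$ such that $y_j<x_l$ iff $j=l$.

*Proof.* (1⇒2) Let the chains be $y_j<x_j$. Take $U_j=\{y_j,x_1,\dots,x_m\}$ and $Z=\{y_1,\dots,y_m\}$. The minimal elements of the full union form $Z$, but $x_j$ is minimal once $U_j$ is omitted.

(2⇒3) For each $j$ choose $x_j\in\mathsf{Min}(\bigcup_{l\ne j}U_l)\setminus Z$. It is not minimal in the full union, so some $y_j$ in that union lies below it. Necessarily $y_j\in U_j$. For $l\ne j$, the element $x_l$ is minimal in a set containing $U_j$, so $y_j\not<x_l$.

(3⇒1) Let $j\ne l$. If an element of $\{y_j,x_j\}$ were below or equal to an element of $\{y_l,x_l\}$, then $y_j\le x_l$. But $y_j<x_l$ is excluded, and $y_j=x_l$ would give $y_l<x_j$. So the $m$ chains are disjoint and mutually incomparable. ∎

Hence a class $\mathcal C$ is not wild exactly when, for some $m$, all $\mathcal C$-orders satisfy $\mathrm{DR}_m$. Such orders admit few profiles. We use the lemma of Sauer (1972) and Shelah (1972). A family of sets *shatters* $S$ if its members intersect $S$ in all subsets of $S$. If a family of subsets of an $\ell$-element set shatters no $m$-element set, it has at most $\sum_{j<m}\binom\ell j\le(\ell+1)^{m-1}$ members.

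**Lemma 7.** If $<_i$ satisfies $\mathrm{DR}_m$ in $\mathcal I$, there are at most $(|L_i|+1)^{m-1}$ different sets $L_i\cap{\downarrow_i}x$.

*Proof.* Otherwise these sets shatter some $\{A_1,\dots,A_m\}$. Choose $x_j$ such that ${\downarrow_i}x_j$ contains $A_j$ and no other $A_l$, and choose an instance $y_j<_i x_j$ of $A_j$. Then $y_j<_i x_l$ iff $j=l$, which contradicts Lemma 6. ∎

## 4 Complexity of reasoning over a class of orders.

The translation of Fernández Gil (2014) into circumscription replaces each order by an unconstrained role, and so it forgets the order class. We work with the orders directly.

### Upper Bound.

Let $n$ be the size of the input, including the sets $L_i$ and the query. Thus $k\le n$. Let $S$ be the set of concept names in the input. Two elements of an interpretation have the same *type* if they agree on:

- the subconcepts of the input, including all names in $S$;
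- the individual names that denote them;
- the sets $S\cap{\downarrow_i}x$ for $1\le i\le k$.

An interpretation realizes at most $2^{O(n^2)}$ types, and a named element is the only element of its type.

**Lemma 8.** Let $\mathcal I$ be a minimal model of $\mathcal K$ over order classes $\mathcal C_1,\dots,\mathcal C_k$. There is a set $W\subseteq\Delta^{\mathcal I}$ of size at most $2^{O(n^2)}$ that meets every type of $\mathcal I$, and a minimal model $\mathcal I_0$ with domain $W$, such that individual names are interpreted as in $\mathcal I$ and $C^{\mathcal I_0}=C^{\mathcal I}\cap W$ for every subconcept $C$ of the input.

*Proof.* Types always refer to $\mathcal I$. Let $N$ be one more than the largest number in a number restriction, or $1$ if there is none. Let $W_0$ contain $N$ elements of each type, or all of them if there are fewer.

*The orders.* For each $x$, $i$ and $A\in S\cap{\downarrow_i}x$, choose an *$i$-witness* $y<_i x$ in $\mathsf{Min}_{<_i}(A^{\mathcal I})$. It exists by well-foundedness, and ${\downarrow_i}y\subseteq{\downarrow_i}x\setminus\{A\}$. So for fixed $i$, a sequence of successive $i$-witnesses has at most $n$ steps. The closure $W_i$ of $W_0$ under $i$-witnesses therefore has at most $(n+1)^n|W_0|$ elements. Put $W=W_1\cup\dots\cup W_k$.

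Choose a type-preserving map $f_i\colon W\to W_i$ that is the identity on $W_i$. The $i$-th order of $\mathcal I_0$ is the pullback of $<_i$ along $f_i$, so it is a $\mathcal C_i$-order. Concept names are restricted to $W$.

We check that $S\cap{\downarrow_i}x$ is unchanged for $x\in W$. If an instance $y$ of $A$ lies below $x$ in the new order, then $f_i(y)$ is an instance of $A$ below $f_i(x)$ in the old one, and $f_i(x)$ has the type of $x$. Conversely, if $A\in{\downarrow_i}x$ in $\mathcal I$, then the $i$-witness of $f_i(x)$ for $A$ belongs to $W_i$ and lies below $x$ in the new order. Profiles are thus preserved, and by (1) so are the concepts $\mathbf T_i(A)$.

*The roles.* For $\mathcal{ALCIO}$, put $(x,y)\in r^{\mathcal I_0}$ iff some pair in $r^{\mathcal I}$ has the types of $x$ and $y$. For $\mathcal{ALCQO}$, if $x$ has $s$ many $r$-successors of some type in $\mathcal I$, give it $\min(s,N)$ many $r$-successors of that type in $W_0$.

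In the first case, $x$ has an $r$-successor (or predecessor) of a given type iff some element of the type of $x$ has one in $\mathcal I$. In the second case, successor counts are preserved up to $N$. Induction on $C$ now gives $C^{\mathcal I_0}=C^{\mathcal I}\cap W$. Role assertions survive because named elements have unique types. So $\mathcal I_0$ is a model of $\mathcal K$.

*Minimality.* Suppose that $\mathcal J_0\prec\mathcal I_0$ is a model. Choose a type-preserving map $g\colon\Delta^{\mathcal I}\to W$ that is the identity on $W$. A named element is its own only preimage. Define $\mathcal J$ on $\Delta^{\mathcal I}$ by pulling back the concept names and orders of $\mathcal J_0$ along $g$. For $\mathcal{ALCIO}$, pull back the roles as well. For $\mathcal{ALCQO}$, put $(x,y)\in r^{\mathcal J}$ iff $y\in W$ and $(g(x),y)\in r^{\mathcal J_0}$.

As $g$ is surjective, ${\downarrow_i}x$ in $\mathcal J$ equals ${\downarrow_i}g(x)$ in $\mathcal J_0$. By induction, $x\in C^{\mathcal J}$ iff $g(x)\in C^{\mathcal J_0}$. Thus $\mathcal J$ is a model over the given classes, and
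$$\mathrm{pr}_{\mathcal J}(x)=\mathrm{pr}_{\mathcal J_0}(g(x))\subseteq\mathrm{pr}_{\mathcal I_0}(g(x))=\mathrm{pr}_{\mathcal I}(x).$$
The inclusion is strict for some $x\in W$. This contradicts the minimality of $\mathcal I$. ∎

We also use the equality $\mathsf{NP^{NExp}}=\mathsf{P^{NExp}}$ of Hemachandra (1989).

**Theorem 9.** Fix a base logic and finitely many order classes with membership in NP, and let each operator range over one of them. Concept satisfiability is in $\mathsf{NExp^{NP}}$, even if $k$ is part of the input. It is in $\mathsf{P^{NExp}}$ if

1. $k$ is fixed and none of the classes is wild, or
2. $\sum_i|L_i|$ is bounded by a constant.

The same bounds hold for the complements of subsumption and instance checking.

*Proof.* Each task asks for a minimal model that passes a test: $C^{\mathcal I}\ne\emptyset$, or $C^{\mathcal I}\not\subseteq D^{\mathcal I}$, or $a^{\mathcal I}\notin C^{\mathcal I}$. By Lemma 8, models of size $2^{O(n^2)}$ suffice. Guess such a model, with certificates for its orders, and verify it. The existence of a preferred model is then a single NP query of exponential length.

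In cases 1 and 2, every interpretation has only polynomially many profiles. In case 1 this follows from Lemmas 6 and 7. The *census* of a finite interpretation records which individual names are equal, the profile of each named element, and, in binary, the number of unnamed elements with each realized profile. For the models of Lemma 8 it has polynomial length.

From a census $c$ we can construct in exponential time a domain $\Delta_c$, an interpretation of the individual names, and an assignment $\pi_c$ of profiles with the recorded multiplicities. Every interpretation with census $c$ has an isomorphic copy that agrees with these data. Consider two questions about models of $\mathcal K$ with this domain and these individuals.

- Is there one that passes the test and has $\mathrm{pr}(x)=\pi_c(x)$ for all $x$?
- Is there one with $\mathrm{pr}(x)\subseteq\pi_c(x)$ for all $x$, strictly for some $x$?

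Both questions are in NExp. A suitable minimal model exists iff some census of polynomial length receives the answers yes and no, respectively. This is an $\mathsf{NP^{NExp}}$ condition. ∎

### Lower Bound.

Both reductions describe computations in $\mathcal{ALC}$ and then translate the result into $\mathcal{EL}^\bot$. We first set up these two steps.

**Computations.** We use the standard tiling encoding of a nondeterministic one-tape machine $\mathfrak M$ (see Börger, Grädel and Gurevich 1997, Section 6.1). It gives a finite set of labelled tiles with horizontal and vertical compatibility relations, and has the following property. Let $t$ bound the input length and the running time, and let $N\ge t+4$. Then $\mathfrak M$ accepts iff the $N\times N$ square has a compatible tiling whose bottom row spells the initial configuration, with blank padding and end markers.

Let $N=2^q$. Concept names $X_1,\dots,X_{2q}$ give each element a *position* in $\mathbb Z_N^2$, and there is a concept name for each tile. The usual axioms for binary counters yield two $\mathcal{ALC}$ TBoxes.

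- $\mathsf{Grid}$ says that every element has exactly one tile, an $h$-successor and a $v$-successor. For an element at $(i,j)$, all $h$-successors are at $(i+1,j)$ and all $v$-successors are at $(i,j+1)$.
- $\mathsf{Check}$ says that the tile of an element at $(i,j)$ is compatible with those of its $h$-successors if $i<N-1$, and with those of its $v$-successors if $j<N-1$. If $j=0$, the tile carries the $i$-th symbol of the initial configuration.

The input will be $w\#z$ or $w\#y$, where $w$ is written into the axioms. The word $z$ has polynomial length, and its bits are read from concept names $Z_j$. The word $y$ has exponential length, and each of its bits is read from one concept name $Y$ at the element in the corresponding column. Both TBoxes have size polynomial in $q$ and $|w|$. Every model of $\mathsf{Grid}$ realizes all positions.

**From $\mathcal{ALC}$ to $\mathcal{EL}^\bot$.** A concept with just two instances can simulate a disjunction. This idea is known from closed predicates and from circumscribed $\mathcal{EL}$ (Ngo, Ortiz and Šimkus 2016; Lutz, Manière and Nolte 2023). We also need to control what happens when the concept has a third instance.

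By naming subconcepts, we may assume that an $\mathcal{ALC}$ TBox $\mathcal S$ has only axioms
$$\ell_1\sqcap\dots\sqcap\ell_j\sqsubseteq\bot\quad(j\ge1),\qquad P\sqsubseteq\exists r.Q,\qquad\exists r.Q\sqsubseteq P,$$
where $P,Q$ are concept names and the $\ell$'s are concept names or their negations. This step only expands models by the new names.

Let $V,\mathsf{Tr},\mathsf{Fa}$ be names not in $\mathcal S$, and let $D$ be another such name or $\top$. The $\mathcal{EL}^\bot$ TBox $E(\mathcal S,D,V)$ is obtained as follows. Replace each $\neg P$ by a fresh name $\overline P$, and each $P\sqsubseteq\exists r.Q$ by $P\sqsubseteq\exists r.(D\sqcap Q)$. For every name $P$ of $\mathcal S$, take a fresh role $g_P$ and add
$$D\sqsubseteq\exists g_P.V,\qquad\exists g_P.\mathsf{Tr}\sqsubseteq P,\qquad\exists g_P.\mathsf{Fa}\sqsubseteq\overline P,\qquad P\sqcap\overline P\sqsubseteq\bot.$$
We always use this TBox together with
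$$\mathcal T_0=\{\mathsf{Tr}\sqcap\mathsf{Fa}\sqsubseteq\bot,\quad\top\sqsubseteq\exists u.(V\sqcap\mathsf{Tr})\sqcap\exists u.(V\sqcap\mathsf{Fa})\}.$$
In all models that we construct, the fresh role $u$ is the total relation. Where no confusion can arise, we identify a name with its extension. We call $V$ *sharp* if $V\subseteq\mathsf{Tr}\cup\mathsf{Fa}$.

**Lemma 10.** Fix a domain and extensions of $D,V,\mathsf{Tr},\mathsf{Fa}$ such that $\mathsf{Tr}$ and $\mathsf{Fa}$ are disjoint and both meet $V$. Consider the models of $E=E(\mathcal S,D,V)$ with these data.

1. If $V$ is sharp and $D\ne\emptyset$, then in every such model $P$ and $\overline P$ are complementary on $D$, and the restriction to $D$ is a model of $\mathcal S$.
2. Every model of $\mathcal S$ with domain $D$ extends to such a model, with each $P$ unchanged and $\overline P=D\setminus P$.
3. If $D=\emptyset$ or $V$ is not sharp, there is such a model in which all $P$ and $\overline P$ are empty.

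*Proof.* (1) Each element of $D$ has a $g_P$-successor in $\mathsf{Tr}\cup\mathsf{Fa}$, so it lies in exactly one of $P$ and $\overline P$. This gives the axioms of the first form. Those of the second form have their witnesses in $D$. Those of the third form are preserved under restriction.

(2) Keep the roles of $\mathcal S$. Give each $x\in D$ one $g_P$-successor, chosen in $V\cap\mathsf{Tr}$ if $x\in P$ and in $V\cap\mathsf{Fa}$ otherwise.

(3) Make the roles of $\mathcal S$ empty. Give each $x\in D$ one $g_P$-successor, chosen in $V\setminus(\mathsf{Tr}\cup\mathsf{Fa})$. Every axiom other than $D\sqsubseteq\exists g_P.V$ then has an empty left-hand side. ∎

**One typicality inclusion.** Only models with the same domain are compared. A model can therefore be minimal because its domain is too small for any better one. We use this to compare two optimal model sizes.

Let $s(\mathcal S)$ be the least cardinality of a model of an $\mathcal{ALC}$ TBox $\mathcal S$. If there is no model, let $s(\mathcal S)=\infty$, a value above all cardinals. By duplicating elements, $\mathcal S$ has a model of cardinality $d$ iff $d\ge s(\mathcal S)$. The next lemma combines the treatment of oracle answers by Krentel (1988) with the enforcement of a grid by a size bound (Tobies 2000).

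**Lemma 11.** Let $\Lambda\in\mathsf{P^{NExp}}$. From a word $w$ one can compute in polynomial time $\mathcal{ALC}$ TBoxes $\mathcal S_1,\mathcal S_0$ with $s(\mathcal S_1),s(\mathcal S_0)\ge4$ such that $w\in\Lambda$ iff $s(\mathcal S_1)<s(\mathcal S_0)$.

*Proof.* We may assume that the oracle machine for $\Lambda$ runs in polynomial time and asks exactly $n\ge1$ queries on $w$, whatever the answers are. For $z\in\{0,1\}^n$, run it with the $j$-th query answered yes iff the $j$-th bit of $z$ is $0$. Call $z$ *sound* if all queries answered yes belong to the oracle.

Read $z$ as a number, with the first bit most significant. The string $z^*$ of correct answers is the least sound string. Indeed, a smaller string wrongly answers yes at the first place where it differs from $z^*$.

Let $\mathfrak M_1$ accept $w\#z$ iff $z$ is sound and its run accepts. Let $\mathfrak M_0$ accept $w\#z$ iff $z$ is sound and its run rejects. Both machines work in nondeterministic exponential time. Choose $N=2^q$ large enough for both, with $q$ polynomial in $|w|$.

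For $b\in\{0,1\}$, the TBox $\mathcal S_b$ uses a name $\mathsf{Cell}$, two $n$-bit counters $Z$ and $K$, and an $(n+1)$-bit counter $J$. It states the following, with a separate role for each kind of successor.

- Every element has a successor in $\mathsf{Cell}$, and all roles preserve the value of $Z$.
- The cells are closed under $h$ and $v$, and they satisfy $\mathsf{Grid}$ and $\mathsf{Check}$ for $\mathfrak M_b$ on $w\#z$.
- Every cell has a successor cell with the same position and tile, and with $J$ increased by one modulo $2^{n+1}$.
- Every cell has a successor outside $\mathsf{Cell}$ with $K=Z$. Every non-cell with $K>0$ has a non-cell successor with $K$ decreased by one.

Put $H=2^{n+1}N^2$. Each pair of a position and a tile that is realized by a cell is realized by at least $2^{n+1}$ cells. In particular, every model has at least $H\ge4$ elements.

If $\mathfrak M_b$ accepts $w\#z$, there is a model of size $H+z+1$. It consists of $2^{n+1}$ copies of a tiled square and of non-cells with the $K$-values $0,\dots,z$.

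Conversely, take a model of size at most $H+2^n$, and pass to the submodel generated by one element. There $Z$ has a constant value $z$. A position with two different tiles would force $H+2^{n+1}$ cells, which is too many. So the tile of a cell depends only on its position, and $\mathfrak M_b$ accepts $w\#z$. There are also at least $z+1$ non-cells, so the size is at least $H+z+1$.

Hence $s(\mathcal S_b)=H+z+1$ for the least $z$ such that $\mathfrak M_b$ accepts $w\#z$, and $s(\mathcal S_b)>H+2^n$ if there is no such $z$. Exactly one of the two machines accepts $w\#z^*$, and it is $\mathfrak M_1$ iff $w\in\Lambda$. ∎

Give $\mathcal S_1$ and $\mathcal S_0$ disjoint signatures. With fresh names $G,M,\mathsf{Ex}$, define
$$\mathcal T_w=\mathcal T_0\cup E(\mathcal S_1,G,V)\cup E(\mathcal S_0,\top,M)\cup\{V\sqsubseteq M,\ \ G\sqsubseteq\exists u.(M\sqcap\mathsf{Ex}),\ \ \mathsf{Ex}\sqcap V\sqsubseteq\bot\}.$$
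Call a model of $\mathcal T_w$ *lean* if no model on the same domain has a smaller $|M|$.

**Lemma 12.** Every domain with at least three elements carries a model of $\mathcal T_w$ with $|M|=3$. Moreover, $\mathcal T_w$ has a lean model with $G\ne\emptyset$ iff $w\in\Lambda$, and every such model has at least four elements.

*Proof.* Choose distinct elements $t,f,e$, and put
$$\mathsf{Tr}=\{t\},\quad\mathsf{Fa}=\{f\},\quad V=\{t,f\},\quad\mathsf{Ex}=\{e\},\quad M=\{t,f,e\},\quad G=\emptyset. \tag{2}$$
Since $G$ is empty and $M$ is not sharp, Lemma 10(3) applies to both simulations. This proves the first statement. We next prove two claims about domains of cardinality $d$.

*(a) There is a model with $|M|=2$ iff $d\ge s(\mathcal S_0)$.* The set $M$ always meets both $\mathsf{Tr}$ and $\mathsf{Fa}$, so $|M|\ge2$. If $|M|=2$, then $M$ is sharp, and Lemma 10(1) gives a model of $\mathcal S_0$ on the whole domain. Conversely, change (2) to $M=V$ and $\mathsf{Ex}=\emptyset$. Apply Lemma 10(2) to $\mathcal S_0$ and Lemma 10(3) to $\mathcal S_1$.

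*(b) There is a model with $G\ne\emptyset$ and $|M|=3$ iff $d\ge s(\mathcal S_1)$.* If $G\ne\emptyset$, then $M$ has an element outside $V$, so $|M|\ge3$. If equality holds, then $V$ is sharp, and Lemma 10(1) gives a model of $\mathcal S_1$ on $G$. Conversely, change (2) by letting $G$ be the whole domain. Apply Lemma 10(2) to $\mathcal S_1$ and Lemma 10(3) to $\mathcal S_0$.

By the first statement, a lean model with $G\ne\emptyset$ has $|M|=3$. By (a) and (b), such a model of cardinality $d$ exists iff $s(\mathcal S_1)\le d<s(\mathcal S_0)$. Now apply Lemma 11. ∎

**Theorem 13.** Over every non-trivial order class, concept satisfiability is $\mathsf{P^{NExp}}$-hard. This holds for $\mathcal{EL}^\bot$ with an empty ABox and a single occurrence of $\mathbf T$.

*Proof.* Let $\mathcal K$ consist of $\mathcal T_w$ and
$$M\sqsubseteq A,\qquad\mathbf T(A)\sqsubseteq B,\qquad B\sqcap M\sqsubseteq\bot,$$
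with $L=\{A\}$. Write $\mathit{Ab}$ for the set of elements with non-empty profile. Every model of $\mathcal K$ has $M\subseteq\mathit{Ab}$.

Conversely, a model of $\mathcal T_w$ with an element $o\notin M$ expands to a model of $\mathcal K$ with $\mathit{Ab}=M$. Put $A=M\cup\{o\}$ and $B=\{o\}$, and place all elements outside $M$ below all elements of $M$. This order is a pullback of the two-element chain, which belongs to every non-trivial class.

On a domain of cardinality $d\ge4$, the least value of $|\mathit{Ab}|$ for $\mathcal K$ therefore equals the least value $\mu(d)\le3$ of $|M|$ for $\mathcal T_w$. There are no individual names, so permuting the domain maps models to models. A set $\mathit{Ab}$ of size $\mu(d)$ can thus be placed inside any larger set. It follows that a model of cardinality $d\ge4$ is minimal iff $|\mathit{Ab}|=\mu(d)$.

A model of $\mathcal K$ with $G\ne\emptyset$ has three instances of $M$ and a typical $A$ outside $M$, so $d\ge4$. If it is minimal, then $|M|\le|\mathit{Ab}|=\mu(d)$, so it is lean. In the other direction, a lean model with $G\ne\emptyset$ has $d\ge4$ and expands to a minimal model of $\mathcal K$. By Lemma 12, $G$ is satisfiable iff $w\in\Lambda$. ∎

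The same permutation argument shows that the lean models of $\mathcal T_w$ are exactly those in which $M$ is minimal under inclusion. Together with the $\mathsf{NP^{NExp}}$ upper bound of Bonatti, Lutz and Wolter (2009) for boundedly many minimized and fixed concept names, this gives the following.

**Corollary 14.** Concept satisfiability for circumscribed $\mathcal{EL}^\bot$ knowledge bases with one minimized concept name and all other predicates varying is $\mathsf{P^{NExp}}$-complete, even with an empty ABox.

**Wild classes.** Let $\Lambda\in\mathsf{NExp^{NP}}$. There are a polynomial $p$ and a nondeterministic polynomial-time machine $\mathfrak M$ such that
$$w\in\Lambda\iff\mathfrak M\text{ does not accept }w\#y\text{ for some }y\in\{0,1\}^{2^{p(|w|)}}.$$
Here $y$ describes an accepting run of the oracle machine, with certificates for its positive oracle answers. The machine $\mathfrak M$ accepts if the description is faulty, or if it guesses a certificate that refutes a negative answer.

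Choose $N=2^q$ large enough for $\mathfrak M$ on $w\#y$, with $q$ polynomial in $|w|$. Let $\mathcal S$ consist of $\mathsf{Grid}$ and of the axioms $\neg\mathsf{Off}\sqcap C\sqsubseteq C'$ for $C\sqsubseteq C'$ in $\mathsf{Check}$. Put
$$\Gamma=\{X_1,\overline{X_1},\dots,X_{2q},\overline{X_{2q}},\,Y,\overline Y,\,V,\,\mathsf{Off}\}.$$
The knowledge base $\mathcal K_w$ consists of $\mathcal T_0$, $E(\mathcal S,D,V)$, the axiom $\top\sqsubseteq\exists u.D$, and
$$\gamma\sqsubseteq A_\gamma,\qquad\mathbf T(A_\gamma)\sqsubseteq B,\qquad\gamma\sqcap B\sqsubseteq\bot\qquad(\gamma\in\Gamma). \tag{3}$$
We minimize $L=\{A_\gamma\mid\gamma\in\Gamma\}$. By (3), every instance of $\gamma$ has $A_\gamma$ in its profile.

Minimizing complementary names is the usual way to fix a predicate in circumscription. The name $\mathsf{Off}$ plays the part of the saturation technique of Eiter and Gottlob (1995). The point to be shown is that disjoint two-element chains suffice, and that no other order can spoil the reduction.

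**Lemma 15.** Over a wild order class, $\mathsf{Off}$ is satisfiable with respect to $\mathcal K_w$ iff $w\in\Lambda$.

*Proof.* (⇐) Suppose that $\mathfrak M$ does not accept $w\#y$. Take a model of $\mathcal S$ on $D=\mathbb Z_N^2$ in which each element has itself as position, $Y$ spells $y$, and all elements are in $\mathsf{Off}$. Add two elements $t,f$, and then a partner $x'$ for every $x\in D\cup\{t,f\}$. Put $\mathsf{Tr}=\{t\}$, $\mathsf{Fa}=\{f\}$ and $V=\{t,f\}$, and apply Lemma 10(2). Let $B$ be the set of partners, and put
$$A_\gamma=\gamma\cup\{x'\mid x\in\gamma\}.$$
The order consists of the pairs $x'<x$, so it belongs to every wild class. We obtain a finite model $\mathcal I$ of $\mathcal K_w$ in which
$$A_\gamma\in\mathrm{pr}_{\mathcal I}(x)\iff x\in\gamma^{\mathcal I}. \tag{4}$$

By finiteness there is a minimal model $\mathcal J$ with $\mathcal J=\mathcal I$ or $\mathcal J\prec\mathcal I$. From (3) and (4) we get $\gamma^{\mathcal J}\subseteq\gamma^{\mathcal I}$ for all $\gamma\in\Gamma$. In particular $|V^{\mathcal J}|\le2$, so $V^{\mathcal J}$ is sharp by $\mathcal T_0$. By Lemma 10(1), $D^{\mathcal J}$ carries a model of $\mathcal S$.

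Each $x\in D^{\mathcal J}$ satisfies one name from each complementary pair in $\Gamma$, and it satisfies the same names in $\mathcal I$. So $x\in D^{\mathcal I}$, and its position and $Y$-value are unchanged. All positions occur in $D^{\mathcal J}$, hence $D^{\mathcal J}=D^{\mathcal I}$. If $\mathsf{Off}^{\mathcal J}$ were empty, the tiles in $\mathcal J$ would show that $\mathfrak M$ accepts $w\#y$. Therefore $\mathsf{Off}^{\mathcal J}\ne\emptyset$.

(⇒) Suppose that $\mathfrak M$ accepts $w\#y$ for every $y$, and let $\mathcal I$ be a model with $\mathsf{Off}^{\mathcal I}\ne\emptyset$. We construct a model $\mathcal J\prec\mathcal I$. Keep the domain, the order, and the extensions of $B,V,\mathsf{Tr},\mathsf{Fa}$ and of all $A_\gamma$ with $\gamma\ne\mathsf{Off}$. Make $A_{\mathsf{Off}}$ empty. This removes $A_{\mathsf{Off}}$ from all profiles and changes nothing else in them, so some profile shrinks strictly.

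It remains to satisfy $E(\mathcal S,D,V)$ with $D^{\mathcal J}\ne\emptyset$, $\mathsf{Off}^{\mathcal J}=\emptyset$ and $\gamma^{\mathcal J}\subseteq\gamma^{\mathcal I}$ for all $\gamma\in\Gamma$. All other axioms then hold.

If $V$ is not sharp, keep $D$ and apply Lemma 10(3). If $V$ is sharp, then $D^{\mathcal I}$ carries a model of $\mathcal S$. Let $D^{\mathcal J}$ contain one element of $D^{\mathcal I}$ for each position. The $Y$-values of these elements spell a word $y$. A tiling for $w\#y$ gives a model of $\mathcal S$ on $D^{\mathcal J}$ with the same positions and $Y$-values, and with $\mathsf{Off}$ empty. Apply Lemma 10(2) to it. ∎

**Theorem 16.** For $\mathcal{EL}^\bot$ with an empty ABox, concept satisfiability is $\mathsf{NExp^{NP}}$-hard

1. with one operator over any wild order class;
2. with an unbounded number of operators over any non-trivial order class.

*Proof.* Part 1 is Lemma 15. For part 2, use a separate operator $\mathbf T_\gamma$ in (3) for each $\gamma$, with $L_\gamma=\{A_\gamma\}$. In the model built in the first half of the proof, let $<_\gamma$ put all elements outside $\gamma$ below all elements of $\gamma$. These orders are pullbacks of the two-element chain, and (3) and (4) still hold. The rest of the proof is unchanged. ∎

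### The classification.

**Theorem 17.** Fix a base logic and order classes $\mathcal C_1,\dots,\mathcal C_k$ with membership in NP. Consider concept satisfiability over these classes.

1. If all classes are trivial, it is classical satisfiability, with $\mathbf T_i(A)$ read as $A$.
2. If some class is tame and none is wild, it is $\mathsf{P^{NExp}}$-complete.
3. If some class is wild, it is $\mathsf{NExp^{NP}}$-complete.

In cases 2 and 3, subsumption is complete for $\mathsf{P^{NExp}}$ and co-$\mathsf{NExp^{NP}}$, respectively. The same holds for instance checking, provided that negated concept names are allowed as queries.

*Proof.* In case 1 all profiles are empty, so all models are minimal and $\mathbf T_i(A)^{\mathcal I}=A^{\mathcal I}$. Cases 2 and 3 follow from Theorems 9, 13 and 16, where each unused operator receives $L_i=\emptyset$ and may be interpreted by an antichain. Finally, a name $G$ is unsatisfiable iff $G\sqsubseteq\bot$ is entailed. This is also equivalent to the entailment of $\neg G(a)$ for a fresh $a$, since a minimal model stays minimal wherever $a$ is placed. ∎

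Cases 2 and 3 differ unless $\mathsf{NExp^{NP}}$ is closed under complement. When an order class is given by finitely many forbidden suborders, the criterion is easy to apply. The class is wild iff none of them is a disjoint union of chains with at most two elements each.

Theorems 9, 13 and 16 also show when the shape of the order ceases to matter.

**Corollary 18.** Fix a base logic, and let all operators range over one non-trivial order class with membership in NP. Concept satisfiability is $\mathsf{NExp^{NP}}$-complete if the number of operators is part of the input. It is $\mathsf{P^{NExp}}$-complete when restricted to inputs with $\sum_i|L_i|\le c$, for any constant $c\ge1$.

## 5 Orders without ties.

The best-known class that is not closed under ties is that of linear orders. It behaves like a tame class.

**Proposition 19.** Fix a base logic and $k\ge1$. If all $<_i$ must be well-orders, concept satisfiability is $\mathsf{P^{NExp}}$-complete.

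*Proof.* For hardness, change the order in the proof of Theorem 13. List the elements outside $A$ first, then $o$, then $M$. Again $\mathit{Ab}=M$.

Linear orders satisfy $\mathrm{DR}_2$, so the proof of Theorem 9 applies once Lemma 8 is established. In the proof of that lemma, increase $N$ to at least $k|S|+1$. Let $W$ consist of $W_0$ and of the $<_i$-least instance of each non-empty $A\in S$, for each $i$. Restrict the orders to $W$. The sets $S\cap{\downarrow_i}x$ are preserved, and the roles are defined as before.

Given $\mathcal J_0\prec\mathcal I_0$, at most $k|S|$ elements belong to some $\mathbf T_i(A)^{\mathcal J_0}$ with $A\in S$. Each type of $\mathcal I$ that is not contained in $W$ therefore has a representative $x\in W$ outside all these sets. Let $g$ map the omitted elements of the type to $x$, and insert them into every order as a well-ordered block directly after $x$. Every name in $S$ that $x$ satisfies already belongs to ${\downarrow_i}x$. Hence the inserted elements receive the same sets $S\cap{\downarrow_i}x$ as $x$, and these sets do not change for the old elements. The rest of the proof is unchanged. ∎

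In general, however, closure under ties cannot be dropped from Theorem 17.

**Proposition 20.** There is a class $\mathcal H$ of finite orders, closed under suborders and recognizable in polynomial time, over which concept satisfiability is undecidable for $\mathcal{ALCO}$ with one operator.

*Proof.* Enumerate the Turing machines as $\mathfrak M_2,\mathfrak M_3,\dots$ in a standard way. Let $P\in\mathcal H$ iff the comparability graph of $P$ has degree at most two, and has no cycle of length $2e$ such that $\mathfrak M_e$ halts on the empty input within $|P|$ steps. This class has the two stated properties. We define $\mathcal H$-orders as in Definition 3.

Given $e$, take individuals $a_j,b_j$ for $j\in\mathbb Z_e$, and assert that they are pairwise distinct. For each pair $(a,b)$ of the form $(a_j,b_j)$ or $(a_{j+1},b_j)$, add
$$A_{ab}\equiv\{a\}\sqcup\{b\},\qquad\mathbf T(A_{ab})\sqsubseteq\{a\}\sqcup\exists u.G.$$
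Add also $G\sqsubseteq F$ and $\mathbf T(F)\sqsubseteq\neg G$, and let $L=\{F\}$. Instances of $G$ have non-empty profiles. If $G$ is empty, then $a<b$ for all the listed pairs, and these pairs form a cycle of length $2e$.

Suppose that $\mathfrak M_e$ does not halt. Then the order consisting of these pairs is allowed on every domain. With $F=G=\emptyset$ it gives a model in which all profiles are empty. So $G$ is empty in all minimal models.

Suppose that $\mathfrak M_e$ halts. On a sufficiently large finite domain the cycle is forbidden, so every model on it has $G\ne\emptyset$. A model exists: use a single comparable pair $y<x$, with $F=\{x,y\}$ and $G=\{x\}$. By finiteness there is a minimal one. Thus $G$ is satisfiable iff $\mathfrak M_e$ halts. ∎

## 6 Conclusions

We have classified typicality minimization over all NP-recognizable classes of orders that are closed under suborders and ties, for the DLs between $\mathcal{EL}^\bot$ and $\mathcal{ALCIO}$ or $\mathcal{ALCQO}$. With a fixed number of operators, the complexity for a non-trivial class depends only on whether it permits arbitrarily many independent comparisons. If it does, individuals can be atypical in exponentially many ways, and satisfiability is $\mathsf{NExp^{NP}}$-complete. If it does not, some postulate $\mathrm{DR}_m$ holds, minimality is determined by polynomially many counters, and satisfiability is $\mathsf{P^{NExp}}$-complete. None of the non-trivial classes is easier, even for one typicality inclusion over $\mathcal{EL}^\bot$.

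Three questions remain open. First, the class in Proposition 20 has infinitely many minimal forbidden suborders, and we do not know whether finitely many can cause undecidability. Second, the proof of Theorem 13 relies on finite domains, and it does not settle the case of a single inclusion when all domains must be infinite. Third, Lemma 8 does not cover the combination of inverse roles with counting, which lacks the finite model property.
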